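\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cm}{c_{\min}}
\newcommand{\tG}{t_\Gamma}
\newcommand{\TT}{\mathcal T}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title[How long can credibility delay common knowledge?]
{How long can credibility biases delay common knowledge?
Worst-case bounds in terms of the mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

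\begin{document}

\begin{abstract}
In the cultural evolution model of Billiard, Derex, Maisonneuve and Rey,
individuals weight their teachers according to a population structure and to a
credibility derived from a likelihood landscape. We determine how much
credibility can slow down agreement on a structure with mixing time at most
$\theta$. We assume no individual learning, a fixed minimal credibility in
$(0,1)$, and finitely many experiences, all conceptualized by real numbers. In
the large-sample limit, for $\alpha$-H\"older landscapes, the worst-case time
needed to halve the disagreement has exact order $\theta^{1/\alpha}$ with two or
more experiences, and $\theta^{(1+\alpha)/(2\alpha)}$ with one. Over all
landscapes it is exponential in $\theta$. The lower bounds hold for positive
symmetric structure matrices, and for the stochastic process with large enough
samples.
\end{abstract}

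\maketitle

\section{Introduction}

\subsection{On the speed of social learning}

A group can only compare and combine different ideas while its members still
disagree. The time that a population takes to become uniform therefore matters
for what it can discover. Simulations and experiments show that this time depends
on who is able to learn from whom \cite{LF,DB}. When individuals average the
opinions of their neighbours with fixed weights \cite{DeGroot}, it is governed by
the mixing time of a random walk on the social network.

Real learners also judge their sources. Billiard, Derex, Maisonneuve and Rey
\cite{BDMR} added such judgements to the language model of Cucker, Smale and Zhou
\cite{CSZ}. The weight of a teacher is the product of a structural coefficient
and of a credibility, which is computed from her current knowledge through a
likelihood landscape. Their main result \cite[Theorem 2]{BDMR} gives exponential
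convergence to a common knowledge when there is no individual learning, samples
are large, credibilities are bounded below, and everybody directly influences
everybody. Their rate is valid for every landscape. It comes from the smallest
entry of the influence matrix, and so gives no information on sparse populations.

The natural improvement would be to replace this smallest entry by the mixing
time. We show how far this is possible, for finitely many experiences that are
all conceptualized by real numbers. Consider the largest time needed to halve the
disagreement, in the large-sample limit, over all initial states and all
structures with mixing time at most $\theta$. For the worst landscape in each
class, and for large $\theta$ and $K$, its order is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Landscapes & one experience & two or more experiences\\ \hline
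$K$-Lipschitz, with $\theta\ge C\ln K$ & $K\theta$ & $K^2\theta$\\
$\alpha$-H\"older, $0<\alpha<1$ & $\theta^{(1+\alpha)/(2\alpha)}$
 & $\theta^{1/\alpha}$\\
arbitrary & $e^{\Theta(\theta)}$ & $e^{\Theta(\theta)}$
\end{tabular}
\end{center}

\noindent
The constants may depend on the minimal credibility, on the number of experiences
and, in the second row, on the H\"older exponent and constant. They do not depend
on the size of the population. The improvement thus holds for Lipschitz
landscapes and fails in every larger H\"older class.

\subsection{Outline of the paper}

Section \ref{sec:model} recalls the model. In Section \ref{sec:upper} we prove
the upper bounds, by following a piece of knowledge backwards in time. In Section
\ref{sec:lower} we build populations that attain them. Section \ref{sec:samples}
returns to finite samples and compares the results with earlier work.

\section{Presentation of the mathematical model}\label{sec:model}

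We use the following notation.
\begin{itemize}
\item The Euclidean norm on $\RR^n$ is $|\cdot|$.
\item For probability vectors,
$\|\mu-\nu\|_{TV}=\frac12\sum_j|\mu_j-\nu_j|$ and
$\KL(\mu\|\nu)=\sum_j\mu_j\ln(\mu_j/\nu_j)$.
\item We write $f\asymp g$ when $f/g$ lies between two positive constants.
\end{itemize}

\subsection{Knowledge and credibility}

There are $N$ individuals. The set of experiences is $\mathcal E=\{1,\dots,n\}$
and the set of concepts is $\mathcal C=[0,3]$. The knowledge-like functions form
the compact convex set $\mathcal F=[1,3]^{\mathcal E}$. They avoid the concept
$0$, which in \cite{BDMR} marks an experience that is not conceptualized. A
\emph{likelihood landscape} is a map $L:\mathcal E\times\mathcal C\to[0,1]$ with
$L(e,0)=1/2$. We fix a minimal credibility $\cm\in(0,1)$.

The credibility of \cite[Definition 5]{BDMR} contains a penalty involving the
measure of the set of concepts used by the teacher. We equip the interval
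$\mathcal C$ with Lebesgue measure, so this penalty vanishes. Every individual
then gives to a teacher with knowledge $y\in\mathcal F$ the credibility
\begin{equation}\label{eq:w}
 w(y)=\max\Big(\cm,\ \prod_{e=1}^nL(e,y_e)\Big)\in[\cm,1].
\end{equation}
From now on we translate the concepts by $-2$. Thus $\mathcal F=[-1,1]^n$, and
the origin is an ordinary knowledge-like function.

\begin{definition}
Let $0<\alpha\le1$ and $H>0$. The landscape is \emph{$(\alpha,H)$-H\"older} if
$|w(y)-w(y')|\le H|y-y'|^\alpha$ on $\mathcal F$. For $\alpha=1$ we call it
\emph{$H$-Lipschitz}.
\end{definition}

This holds as soon as each $L(e,\cdot)$ is $\alpha$-H\"older on $[-1,1]$ with
constant $H/n$.

\subsection{Population structure}

A \emph{structure matrix} $\Gamma=(\gamma_{ij})$ is a nonnegative $N\times N$
matrix with no zero row. Dividing each row by its sum gives a stochastic matrix
$P=(p_{ij})$. We call the Markov chain with transition matrix $P$ the
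\emph{neutral walk}.

\begin{definition}
The \emph{mixing time} of $\Gamma$ is
\[
 \tG=\min\Big\{t\ge1:\ \max_{i,j}\|P^t(i,\cdot)-P^t(j,\cdot)\|_{TV}\le\tfrac14\Big\}.
\]
\end{definition}

\noindent\textit{Examples.} On a ring where everybody listens equally to herself
and to her two neighbours, $\tG\asymp N^2$ \cite{LPW}. In a hierarchy with a
single head, where everybody else listens equally to herself and to her superior,
$\tG$ is of the order of the number of levels.

\subsection{Dynamics}

In a state $k=(k_1,\dots,k_N)\in\mathcal F^N$, the social learning matrix
$\Lambda(k)$ has entries
\begin{equation}\label{eq:lambda}
 \lambda_{ij}(k)=\frac{p_{ij}\,w(k_j)}{\sum_lp_{il}\,w(k_l)}.
\end{equation}
There is no individual learning. At time $t$, individual $i$ draws $m$
independent examples $(e,k_j^t(e))$. The experience $e$ is uniform, and the
teacher $j$ is drawn independently with law $\lambda_{i\cdot}(k^t)$. Her new
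knowledge $k_i^{t+1}$ is a least-squares fit in $\mathcal F$. In other words,
$k_i^{t+1}(e)$ is the mean of the concepts received for $e$, and is arbitrary if
none was received.

The large-sample limit is the \emph{idealistic process} of \cite{BDMR},
\begin{equation}\label{eq:ideal}
 x^{t+1}=\Lambda(x^t)\,x^t,\qquad x^0=k^0 .
\end{equation}
We measure disagreement by $D(x)=\max_{i,j}|x_i-x_j|$, which does not increase
along \eqref{eq:ideal}. For fixed $n$, it is equivalent to the distance to common
knowledge used in \cite{BDMR}.

\begin{definition}
The \emph{halving time} is $T=\min\{t:\ D(x^t)\le D(x^0)/2\}$. For a landscape
$L$, we denote by $\TT_L(\theta)$ the supremum of $T$ over all $N$, all $\Gamma$
with $\tG\le\theta$, and all $x^0\in\mathcal F^N$.
\end{definition}

If $w$ is constant, then $\TT_L(\theta)\le\theta$. Any excess over $\theta$ is
due to credibility.

\section{The case of regular landscapes: convergence on arbitrary structures}
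\label{sec:upper}

In this section we compare the chain of teachers of an individual with the
neutral walk. The two differ only when the possible teachers disagree with each
other, and a martingale bounds the total disagreement that the chain can meet.

\subsection{Lineages}

Fix a horizon $t$. The \emph{lineage} of $i$ is the Markov chain
$(X_s)_{0\le s\le t}$ with $X_0=i$ whose transition matrix from time $s$ to time
$s+1$ is $\Lambda(x^{t-s-1})$. By \eqref{eq:ideal},
\[
 M_s=x^{t-s}_{X_s}
\]
is a martingale. It lies in the convex hull of the initial knowledge. Its
increments are orthogonal, so
\begin{equation}\label{eq:qv}
 \sum_{s<t}\EE|M_{s+1}-M_s|^2=\EE|M_t-M_0|^2\le D(x^0)^2 .
\end{equation}
Let $I_s=\KL\big(\lambda_{X_s\cdot}(x^{t-s-1})\,\|\,p_{X_s\cdot}\big)$. We use
two standard facts \cite{CT}. The first is the chain rule. Over any time
interval, the relative entropy of the lineage with respect to the neutral walk
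with the same starting law is the sum of the $\EE I_s$. If both paths are stopped
at a stopping time $\sigma$, then $I_s$ is replaced by $I_s\mathbf 1_{s<\sigma}$.
The second is Pinsker's inequality, $\|\mu-\nu\|_{TV}\le\sqrt{\KL(\mu\|\nu)/2}$.

\begin{lemma}\label{lem:entropy}
We have $I_s\le\cm^{-2}\,\EE\big[(w(M_{s+1})-w(M_s))^2\,\big|\,X_s\big]$.
\end{lemma}

\begin{proof}
Condition on $X_s$. Let $W=w(M_{s+1})$, and let $W'$ be an independent copy. The
denominator in \eqref{eq:lambda} equals $1/\EE[1/W]$. Hence
\[
 I_s=\EE\ln W+\ln\EE[1/W]\le \EE[W]\,\EE[1/W]-1
 =\frac12\,\EE\frac{(W-W')^2}{WW'}\le\frac{\Var W}{\cm^2},
\]
where we used Jensen's inequality and $\ln v\le v-1$. Finally
$\Var W\le\EE(W-w(M_s))^2$.
\end{proof}

For an $(\alpha,H)$-H\"older landscape we set
\begin{equation}\label{eq:R}
 \kappa=H/\cm,\qquad R=(32\,\kappa^2\,\tG)^{1/\alpha}.
\end{equation}

\subsection{Erosion of extreme opinions}

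With a single experience, it is enough to follow the lineages of the two extreme
individuals. These lineages meet very little disagreement.

\begin{lemma}\label{lem:erosion}
Let $n=1$ and $\tG<\infty$, and let the landscape be $(\alpha,H)$-H\"older. If
$0<\Delta\le\min\big(D(x^0)/2,\sqrt{\tG/R}\big)$, then
$D(x^{\tG})\le D(x^0)-\cm^2\Delta/32$.
\end{lemma}

\begin{proof}
Write $t=\tG$ and $\Delta'=\cm^2\Delta/32$, and let $x_{\min},x_{\max}$ be the
extreme values of $x^0$. If the conclusion fails, there are $i,j$ with
$x_i^t>x_{\max}-\Delta'$ and $x_j^t<x_{\min}+\Delta'$.

Along the lineage of $i$, the martingale $Y_s=x_{\max}-M_s$ is nonnegative and
$Y_0<\Delta'$. Let $\sigma$ be the first time at which $Y_s\ge\Delta$, with
$\sigma=\infty$ if there is none. The maximal inequality gives
$\PP(\sigma\le t)\le\cm^2/32$.

The function $f(y)=(\Delta-y)_+^2$ is convex and satisfies
\[
 f(y')-f(y)-f'(y)(y'-y)\ge(y'-y)^2\,\mathbf 1_{y,y'\le\Delta}.
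\]
Summing along the lineage and taking expectations, we get
\[
 \sum_{s<t}\EE\big[(Y_{s+1}-Y_s)^2\mathbf 1_{s+1<\sigma}\big]\le\EE f(Y_t)\le\Delta^2.
\]
We now apply Lemma \ref{lem:entropy}. For the steps with $s+1<\sigma$ we use the
H\"older bound and the concavity of $v\mapsto v^\alpha$. For the step with
$s+1=\sigma$ we use $0\le w\le1$. This yields
\[
 \sum_{s<t}\EE[I_s\mathbf 1_{s<\sigma}]
 \le\kappa^2t^{1-\alpha}\Delta^{2\alpha}+\cm^{-2}\,\PP(\sigma\le t)
 \le\frac1{32}+\frac1{32}.
\]
The event $\{\sigma>t\}$ depends only on the stopped path. By Pinsker's
inequality, its probability under the neutral walk from $i$ is at least
$1-1/32-\sqrt{1/32}>3/4$. Therefore $P^t(i,J)>3/4$, where
$J=\{l:x^0_l>x_{\max}-\Delta\}$.

In the same way $P^t(j,J')>3/4$, where $J'=\{l:x_l^0<x_{\min}+\Delta\}$. The sets
$J$ and $J'$ are disjoint, which contradicts the definition of $\tG$.
\end{proof}

\subsection{Upper bounds}

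\begin{theorem}\label{th:upper}
Let $\tG<\infty$ and $D_0=D(x^0)>0$. The idealistic process satisfies the
following bounds, with $R$ given by \eqref{eq:R}.
\begin{enumerate}
\item[(i)] If the landscape is $(\alpha,H)$-H\"older, then $T\le\tG+RD_0^2$.
Moreover, for every integer $r\ge0$,
\[
 D(x^t)\le2^{-r}D_0\qquad\text{for all }t\ge r\,\tG+\tfrac43RD_0^2 .
\]
\item[(ii)] If in addition $n=1$, then
$T\le\cm^{-2}\big(65\,\tG+16D_0\sqrt{\tG R}\big)$.
\item[(iii)] For every landscape, $T\le\tG\lceil\cm^{-\tG}\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $t$ be the smallest multiple of $\tG$ with $t\ge RD_0^2$. By Lemma
\ref{lem:entropy}, concavity and \eqref{eq:qv}, every lineage with horizon $t$
satisfies
\[
 \sum_{s<t}\EE I_s\le\kappa^2\sum_{s<t}\EE|M_{s+1}-M_s|^{2\alpha}
 \le\kappa^2t^{1-\alpha}D_0^{2\alpha}.
\]
Fix $i$ and $j$, and cut $[0,t]$ into blocks of length $\tG$. In at least one
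block, the relative entropies $I^{(i)}$ and $I^{(j)}$ of the two lineages satisfy
\[
 I^{(i)}+I^{(j)}\le2\kappa^2\tG\,(D_0^2/t)^\alpha\le\frac1{16}.
\]
Two neutral walks run through this block end at total variation distance at most
$1/4$, whatever their starting laws. The laws of the two lineages at the end of
the block are thus at distance at most
\[
 \frac14+\sqrt{I^{(i)}/2}+\sqrt{I^{(j)}/2}\le\frac12 .
\]
This distance cannot increase afterwards, since both lineages use the same
matrices. As $x_i^t=\EE[x^0_{X_t}]$, we obtain $|x_i^t-x_j^t|\le D_0/2$. This
proves the first claim. Restarting after each halving and using
$\sum_{l\ge0}4^{-l}=4/3$ proves the second.

(ii) Take $\Delta=\min(D_0/4,\sqrt{\tG/R})$. Lemma \ref{lem:erosion} applies to
each block of length $\tG$ that starts with disagreement above $D_0/2$. The
number of such blocks is at most
\[
 \Big\lceil\frac{16D_0}{\cm^2\Delta}\Big\rceil
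 \le1+\cm^{-2}\big(64+16D_0\sqrt{R/\tG}\big).
\]

(iii) We have $\Lambda(x)\ge\cm P$ entrywise. Any two rows of a product of $\tG$
social learning matrices therefore share a mass of at least $\frac34\cm^{\tG}$.
Each block multiplies $D$ by at most $1-\frac34\cm^{\tG}$, and $e^{-3/4}<1/2$.
\end{proof}

\begin{rem}
By (i), a H\"older landscape only adds a delay, after which the bound halves every
$\tG$ steps. For a fixed Lipschitz landscape, such as a Gaussian one, the halving
time is $O(N^2)$ on the ring, and at most of the order of the number of levels in
the hierarchy.
\end{rem}

\section{The case of rugged landscapes: populations that delay agreement}
\label{sec:lower}

We now show that Theorem \ref{th:upper} is optimal. The population will contain a
professor, whom the neutral walk reaches quickly from everywhere. The way to the
professor passes through teachers who are slightly less credible than their
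alternatives, and lineages tend to avoid them. The difficulty is that these
teachers must keep the same credibility while they are themselves learning.

Throughout this section $n\in\{1,2\}$.

\subsection{Two families of landscapes}

The landscapes below are given by formulas that define $w$ on all of $\RR^n$.

\begin{definition}
Let $0\le\beta<1$, $0<b\le1$ and $\delta_0\ge0$. A continuous function
$w:\RR^n\to[\cm,1]$ is \emph{$(\beta,b,\delta_0)$-rugged} if, for every
$y\in\RR^n$, every unit vector $u$ and every positive $\delta\in[\delta_0,1]$,
there are $a_+,a_-\in[b\delta,\delta]$ such that
\[
 w(y-a_-u)\ge(1+b\delta^\beta)\,w(y+a_+u).
\]
\end{definition}

Let $\psi(x)=2\dist(x,\ZZ)$, which is $2$-Lipschitz with range $[0,1]$, and let
$\chi=\frac12\min(1,\ln(1/\cm))$. Given nonnegative functions $U_e$ such that
$U(y)=\sum_eU_e(y_e)\le2$, we set $L(e,x)=\exp(-\chi U_e(x))$ for $x\in[-1,1]$.
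Then \eqref{eq:w} reads $w=e^{-\chi U}$. We make two choices of $U$.

\begin{itemize}
\item For $0<\alpha<1$, fix $B>1$ with
$16/(B^{1-\alpha}-1)+1/(B^\alpha-1)\le1/2$. Let $e(j)\in\mathcal E$ be congruent
to $j$ modulo $n$. The landscape $L_\alpha$ is given by the series of
Weierstrass--Takagi type
\[
 U(y)=\sum_{j\ge0}B^{-\alpha j}\,\psi(B^jy_{e(j)}).
\]
\item For $K\ge1$, the landscape $L^K$ is given by
$U(y)=\psi(Ky_1)+\frac12\psi(Ky_2)$, without the second term if $n=1$.
\end{itemize}

\begin{lemma}\label{lem:landscapes}
The landscape $L_\alpha$ is $(\alpha,H)$-H\"older for some $H=H(\alpha)$, and
$(\alpha,\chi/(8B^2),0)$-rugged. The landscape $L^K$ is $2K$-Lipschitz and
$(0,\chi/64,128/K)$-rugged.
\end{lemma}

\begin{proof}
The H\"older bound follows from
$\sum_jB^{-\alpha j}\min(1,2B^jr)=O(r^\alpha)$, and the Lipschitz bound is
immediate. For ruggedness, write $y_\pm=y\pm a_\pm u$. Since $e^v\ge1+v$, it is
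enough to bound $U(y_+)-U(y_-)$ from below.

Consider $L_\alpha$. Choose $e$ with $|u_e|\ge1/2$, and let $j$ be the smallest
index with $e(j)=e$ and $B^j\delta\ge4$. Then $B^j\delta\le4B^2$. As $a$ runs
through $[2B^{-j},4B^{-j}]\subset[\delta/(2B^2),\delta]$, each of the two numbers
$B^j(y_e\pm au_e)$ covers a period of $\psi$. We can thus choose $a_\pm$ in this
interval so that the $j$-th term of $U$ equals $B^{-\alpha j}$ at $y_+$ and $0$
at $y_-$. Since $|y_+-y_-|\le8B^{-j}$, the other terms change in total by at most
\[
 \sum_{l<j}16B^{(1-\alpha)l-j}+\sum_{l>j}B^{-\alpha l}\le\tfrac12B^{-\alpha j}.
\]
Hence $U(y_+)-U(y_-)\ge\frac12B^{-\alpha j}\ge\delta^\alpha/(8B^2)$.

Consider $L^K$, with $K\delta\ge128$. If $K|u_1|\delta\ge2$, choose
$a_\pm\in[\delta/2,\delta]$ so that the first term equals $1$ at $y_+$ and $0$ at
$y_-$. Then $U(y_+)-U(y_-)\ge1/2$. Otherwise $|u_1|<1/64$, so $n=2$ and
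$|u_2|\ge1/2$. Choose $a_\pm\in[\delta/64,\delta/32]$ so that the second term
equals $1/2$ at $y_+$ and $0$ at $y_-$. The first term changes by at most
$2K|u_1|\delta/16<1/4$, so $U(y_+)-U(y_-)\ge1/4$.
\end{proof}

\subsection{Choosing two teachers}

Fix a $(\beta,b,\delta_0)$-rugged $w$, and set
\[
 \omega=\frac{2\beta}{n(1-\beta)},\qquad
 C_\omega=(\omega+2)2^{\omega+3},\qquad
 h=\frac{2b^2}{3(2+5C_\omega)}<\frac1{100}.
\]
The construction has two parameters $\rho_0$ and $\vartheta$, subject to
\begin{equation}\label{eq:param}
 0<\rho_0\le\tfrac18,\qquad
 \big(h\rho_0^{1/n}\big)^{1/(1-\beta)}\ge\delta_0,\qquad
 \vartheta\ge\int_{\rho_0/2}^1s^{-\omega-1}\,ds .
\end{equation}
In particular $\vartheta\ge1$. Knowledge will be confined to a ball, and we shall
drive the neutral walk away from the boundary of this ball. Its progress is
measured by the decreasing function
\[
 \phi(\rho)=\int_\rho^1g(s)\,ds,\qquad g(s)=s^{-\omega-1}+\vartheta\rho_0s^{-2}.
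\]
By \eqref{eq:param}, $0\le\phi\le3\vartheta$ on $[\rho_0/2,1]$.

\begin{lemma}\label{lem:split}
Let $1/2\le|y|\le1$ and $\rho_0\le\rho\le1/4$. There is a convex combination
$y=q_+y_++q_-y_-$ with the following properties. The numbers
$\rho_\pm=\rho+|y|^2-|y_\pm|^2$ lie in $[\rho/2,2\rho]$, and the probabilities
$p_\pm$ proportional to $q_\pm/w(y_\pm)$ satisfy
\[
 p_+\phi(\rho_+)+p_-\phi(\rho_-)\le\phi(\rho)-h^{2/(1-\beta)} .
\]
\end{lemma}

\begin{proof}
Let $v=|y|$ if $n=1$, and $v=\sqrt\rho\le|y|$ if $n=2$. Choose a unit vector $u$
with $\langle u,y\rangle=-v$. In both cases $\ell=\rho/v$ satisfies
$\ell\ge\rho^{1/n}$ and $\ell^2\le\rho$. Set
\[
 \delta=(h\ell)^{1/(1-\beta)}\in[\delta_0,1],\qquad z=\delta/\ell=h\delta^\beta\le h.
\]
Take $a_\pm$ from the definition of ruggedness, and let $y_\pm=y\pm a_\pm u$ and
$q_\pm=a_\mp/(a_++a_-)$.

Let $\xi$ be equal to $\pm a_\pm$ with probability $p_\pm$. With
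$r=w(y_-)/w(y_+)$, we have
\[
 \EE\xi=\frac{(r-1)a_+a_-}{ra_-+a_+}.
\]
This expression increases with $r$. Evaluating it at $1+b\delta^\beta\le2$ gives
$\EE\xi\ge b^2\delta^{1+\beta}/3$.

The relative change $(\rho_\pm-\rho)/\rho$ is the random variable
$Z=2\xi/\ell-\xi^2/\rho$. It satisfies
\[
 |Z|\le2z+z^2\le3z\le\tfrac12,\qquad
 \EE Z\ge\Big(\frac{2b^2}{3h}-1\Big)z^2=(1+5C_\omega)z^2 .
\]
On $[\rho/2,1]$ we have $\phi''\le C_\omega g(\rho)/\rho$. Taylor's formula then
gives
\[
 \EE\phi(\rho(1+Z))-\phi(\rho)
 \le-\rho g(\rho)\Big(\EE Z-\frac{C_\omega}2\EE Z^2\Big)\le-\rho g(\rho)z^2 .
\]
To conclude, note that $\rho g(\rho)\ge\rho^{-\omega}$ and that
$z^2=h^2(h\ell)^{2\beta/(1-\beta)}\ge h^{2/(1-\beta)}\rho^\omega$.
\end{proof}

\begin{rem}
This is where the number of experiences matters. With two experiences, the
teachers can be placed on a nearly tangent line, where there is room of order
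$\sqrt\rho$ instead of $\rho$. Tangential steps are used in the same way in the
balancing game of Spencer \cite{Spencer} and in the game of Kohn and Serfaty for
motion by curvature \cite{KS}.
\end{rem}

\subsection{Construction of the population}

\begin{prop}\label{prop:population}
Let the credibility function $w$ be $(\beta,b,\delta_0)$-rugged, assume
\eqref{eq:param}, and let $S=\lceil\vartheta/\rho_0\rceil$. There are a symmetric
matrix $\Gamma>0$ and an initial state such that
\[
 \tG\le C\vartheta,\qquad T>2S,\qquad N\le CS^{n+1},
\]
where $C$ depends only on $\beta$, $b$ and $\cm$.
\end{prop}

\begin{proof}
\textit{Step 1: individuals and teachers.}
Let $\eta=1/(16S)$. For $0\le s\le S$, define the \emph{depth} of $y\in\RR^n$ in
layer $s$ by
\[
 d_s(y)=\frac12+\frac s{2S}-|y|^2 .
\]
Points of nonnegative depth lie in the unit ball, hence in $\mathcal F$.

There is a \emph{professor} $o$, with initial knowledge $0$. For each $s$ and each
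$y\in\eta\ZZ^n$ with $d_s(y)\ge\rho_0/2$, there is a \emph{member} $(s,y)$, with
initial knowledge $y$. We now add \emph{relays} and define a stochastic matrix
$Q=(q_{ij})$. The professor and the members of layer $S$ give weight $1$ to the
professor. For a member $(s,y)$ with $s<S$ and depth $\rho=d_s(y)$, there are
three cases.
\begin{enumerate}
\item[(a)] If $\rho<\rho_0$, she gives weight $1$ to a new relay with initial
knowledge $y$.
\item[(b)] If $\rho_0\le\rho\le1/4$, then $|y|\ge1/2$. She gives weights $q_\pm$
to two new relays with initial knowledge $y_\pm$, as in Lemma \ref{lem:split}.
\item[(c)] If $\rho>1/4$, she gives weight $1/21$ to the professor, and weight
$20/21$ to a new relay with initial knowledge $21y/20$.
\end{enumerate}
In each case the knowledge $y'$ of a relay satisfies $d_s(y')\ge\rho_0/2$. In
case (c), this is because $(21/20)^2-1<1/8$.

The point $y'$ is a convex combination of the vertices $y''$ of a cell of
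$\eta\ZZ^n$. These vertices satisfy $|y''|^2\le|y'|^2+4\eta$, so that
\begin{equation}\label{eq:gain}
 d_{s+1}(y'')\ge d_s(y')+\frac1{4S}.
\end{equation}
Each $(s+1,y'')$ is therefore a member. The relay gives to these members the
weights of the convex combination. The population has at most
$1+3(S+1)(32S+1)^n$ individuals.

We give rank $2s$ to the members of layer $s$, rank $2s+1$ to their relays, and
rank $2S+1$ to the professor. By construction,
\begin{equation}\label{eq:harmonic}
 \sum_jq_{ij}x_j^0=x_i^0\qquad\text{if }\rk(i)<2S\text{ or }i=o .
\end{equation}
Our first structure matrix is $\gamma_{ij}=q_{ij}/w(x^0_j)$.

\smallskip
\textit{Step 2: disagreement persists.}
The professor never changes her knowledge. We claim that $x_i^t=x_i^0$ whenever
$\rk(i)+t\le2S$. Assume this at time $t$, and let $\rk(i)+t+1\le2S$. Each teacher
of $i$ has rank $\rk(i)+1$ or is the professor, and so still holds her initial
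knowledge at time $t$. Then $\lambda_{ij}(x^t)=q_{ij}$, and \eqref{eq:harmonic}
gives $x_i^{t+1}=x_i^0$.

Layer $0$ contains two members with first coordinates $\pm5/8$. Hence
\begin{equation}\label{eq:persist}
 D(x^{2S})\ge5/4,\qquad D(x^0)\le2 .
\end{equation}

\smallskip
\textit{Step 3: the neutral walk mixes quickly.}
Let $A=84\vartheta/\cm$. Define $\Phi(o)=0$, and $\Phi(s,y)=A+\phi(d_s(y))$ for
members. Starting from a member, two steps of the neutral walk lead to a member or
to the professor. We check that they decrease $\Phi$ in expectation by at least
$c_1=\min(1/32,h^{2/(1-\beta)})$. This is clear in layer $S$.

In case (a), the depth increases by at least $1/(4S)$, and this number lies in
$[\rho_0/(8\vartheta),\rho_0]$. Since $g\ge\vartheta/(4\rho_0)$ on
$(0,2\rho_0]$, the function $\phi$ decreases by at least $1/32$.

In case (b), the neutral walk chooses the relays with the probabilities $p_\pm$ of
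Lemma \ref{lem:split}. The claim follows from that lemma and from
\eqref{eq:gain}.

In case (c), the walk goes to the professor with probability at least $\cm/21$.
The expected new value of $\Phi$ is then at most
$A+3\vartheta-\cm A/21\le A-1$.

Since $0\le\Phi\le A+3\vartheta$, optional stopping bounds the expected time to
reach $o$ from any individual by $1+2(A+3\vartheta)/c_1$. By Markov's inequality,
there is an integer $t_0\le C\vartheta$ such that
\begin{equation}\label{eq:absorb}
 P^{t_0}(i,o)\ge7/8\qquad\text{for all }i.
\end{equation}

\smallskip
\textit{Step 4: a positive symmetric structure.}
For $G>1$, set
\[
 \gamma^G_{ij}=G^{\rk(i)}p_{ij}+G^{\rk(j)}p_{ji}+1/G .
\]
This matrix is positive and symmetric. If $j\ne i$ and $p_{ji}>0$, then
$\rk(j)<\rk(i)$. Moreover, only the professor listens to herself under $P$. It
follows that the row-normalized matrix $P_G$ tends to $P$ as $G\to\infty$.

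As $w$ is continuous and positive, $x^{2S}$ depends continuously on the
normalized matrix. For large $G$, \eqref{eq:persist} thus gives
$D(x^{2S})>1\ge D(x^0)/2$, and \eqref{eq:absorb} gives $P_G^{t_0}(i,o)>3/4$ for
all $i$. The first inequality implies $T>2S$. The second implies that the mixing
time is at most $t_0$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $\cm\in(0,1)$ and $n\in\{1,2\}$. In the following statements on the
idealistic process, the constants depend only on $\cm$ and, in \emph{(i)}, on
$\alpha$.
\begin{enumerate}
\item[(i)] For $0<\alpha<1$ and all large $\theta$, the $\alpha$-H\"older
landscape $L_\alpha$ satisfies
\[
 \TT_{L_\alpha}(\theta)\asymp
 \begin{cases}
 \theta^{(1+\alpha)/(2\alpha)}&\text{if }n=1,\\
 \theta^{1/\alpha}&\text{if }n=2.
 \end{cases}
\]
\item[(ii)] There is $C$ such that, for $K\ge C$ and $\theta\ge C\ln K$, the
$2K$-Lipschitz landscape $L^K$ satisfies $\TT_{L^K}(\theta)\asymp K^n\theta$.
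\item[(iii)] For all large $\theta$, $\ \ln\sup_L\TT_L(\theta)\asymp\theta$.
\end{enumerate}
The lower bounds are attained by positive symmetric structure matrices with
$N=O(T^{n+1})$ individuals.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{th:upper} and Lemma
\ref{lem:landscapes}, since $D(x^0)\le2\sqrt n$. For the lower bounds, we apply
Proposition \ref{prop:population} with $\vartheta=\theta/C_0$, where $C_0$ is the
constant of that proposition.

For (i), we have $\beta=\alpha$ and $\delta_0=0$. The choice
$\rho_0=2(\omega\vartheta)^{-1/\omega}$ satisfies \eqref{eq:param} for large
$\theta$. Then $S\asymp\theta^{1+1/\omega}$, and
\[
 1+\frac1\omega=1+\frac{n(1-\alpha)}{2\alpha}
\]
is the stated exponent.

For (ii), we have $\beta=\omega=0$ and $\delta_0=128/K$, and $h$ does not depend
on $K$. Take $\rho_0=(128/(hK))^n$. Then \eqref{eq:param} holds as soon as $K$ is
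large and $\vartheta\ge\ln(2/\rho_0)$, and we get $S\asymp K^n\theta$.

For (iii), take $K=e^{\theta/C}$ in (ii).
\end{proof}

\begin{rem}
For any fixed $n>2$, the orders are those of the case $n=2$. Indeed, Theorem
\ref{th:upper}(i) and (iii) still apply. In the examples, one can give likelihood
$1$ and a common initial value to all additional experiences.
\end{rem}

\section{Back to the stochastic process}\label{sec:samples}

\subsection{Large samples}

Let $0<\zeta\le1$. Suppose that individual $i$ receives $m_e$ examples for the
experience $e$. By Hoeffding's inequality, $k_i^{t+1}(e)$ differs from
$(\Lambda(k^t)k^t)_i(e)$ by more than $\zeta$ with probability at most
$2e^{-m_e\zeta^2/2}$. This bound is trivially valid for $m_e=0$. Averaging over
the binomial variable $m_e$ gives
\begin{equation}\label{eq:hoeffding}
 \PP\Big(\big|k_i^{t+1}(e)-(\Lambda(k^t)k^t)_i(e)\big|>\zeta\ \Big|\ k^t\Big)
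 \le2e^{-m\zeta^2/(4n)} .
\end{equation}

\begin{corollary}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] Under the hypotheses of Theorem \ref{th:upper}\emph{(i)}, let
$T_*=\frac43RD_0^2$. For each $t$ and all large enough $m$, with probability at
least $1-\varepsilon$,
\[
 D(k^t)\le4\cdot2^{-(t-T_*)/\tG}D(k^0).
\]
\item[(ii)] In the populations of Proposition \ref{prop:population}, for all
large enough $m$, with probability at least $1-\varepsilon$, we have
$D(k^t)>D(k^0)/2$ for every $t\le2S$.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $k\mapsto\Lambda(k)k$ is continuous. By \eqref{eq:hoeffding} and
induction on $t$, $k^t$ tends to $x^t$ in probability as $m\to\infty$. Both
inequalities hold strictly for $x^t$.
\end{proof}

Part (i) has the form of \cite[Theorem 2]{BDMR}, without the hypothesis
$\Gamma>0$. The populations in part (ii) satisfy all the hypotheses of that
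theorem.

\subsection{Samples of polynomial size}

The delay does not require an exponentially precise transmission, provided that
the landscape is allowed to depend on $\theta$.

\begin{prop}
Let $\theta$ and $S$ be as in the proof of Theorem \ref{th:main}\emph{(i)} or
\emph{(ii)}, and let $(\alpha,H)$ be the H\"older parameters of the landscape
used there. There are an $(\alpha,H)$-H\"older landscape $\tilde L$, a symmetric
$\Gamma>0$ with $\tG\le\theta$, and an initial state such that
\[
 \PP\big(D(k^t)>D(k^0)/2\ \text{ for all }t\le2S\big)\ge1-\varepsilon
\]
whenever $0<\varepsilon<1$ and $m\ge S^C\ln(2/\varepsilon)$. The constant $C$
depends only on $\alpha$ and $\cm$.
\end{prop}

\begin{proof}
We keep $Q$, $x^0$ and $t_0$ from the proof of Proposition
\ref{prop:population}. Let $V$ be the set of all coordinates of the $x_i^0$,
which has at most $2N$ elements. Set
\[
 \zeta=\min\Big(\frac1{10},\ \frac1{8N}\Big(\frac{\cm}{16Ht_0}\Big)^{1/\alpha}\Big),
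 \qquad \pi(x)=\int_0^x\mathbf 1_{\dist(s,V)>\zeta}\,ds,
\]
and $\tilde L(e,x)=L(e,\pi(x))$. The map $\pi$ is $1$-Lipschitz, so $\tilde L$ is
$(\alpha,H)$-H\"older. Its credibility function $\tilde w$ is constant within
sup-distance $\zeta$ of each $x_i^0$. As $|\pi(x)-x|\le4N\zeta$, we also have
$|w/\tilde w-1|\le1/(16t_0)$.

Let $\tilde\gamma_{ij}=q_{ij}/\tilde w(x_j^0)$. The normalized matrix satisfies
$\tilde P\ge(1-1/(8t_0))P$. By \eqref{eq:absorb},
$\tilde P^{t_0}(i,o)\ge(7/8)^2>3/4$. We symmetrize as in Step 4. We take $G$ so
large that the last strict inequality is preserved, and that no coordinate of
$\Lambda(k)k$ changes by more than $\zeta/(4S)$, for any $k\in\mathcal F^N$.

Suppose that all sampling errors up to time $2S$ are at most $\zeta/(4S)$. The
induction of Step 2 then shows, for $t\le2S$, that
\[
 \|k_i^t-x_i^0\|_\infty\le\frac{t\zeta}{2S}
 \qquad\text{if }\rk(i)+t\le2S\text{ or }i=o .
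\]
Indeed, the teachers of $i$ under $Q$ stay within $\zeta$ of their initial
knowledge, so the weights before symmetrization are exactly the $q_{ij}$. In
particular $D(k^t)\ge5/4-2\zeta>1\ge D(k^0)/2$.

By \eqref{eq:hoeffding}, the supposition fails with probability at most
$4SNn\exp(-m\zeta^2/(64nS^2))$. The result follows, because $N$, $H$ and $t_0$,
and hence $1/\zeta$, are bounded by fixed powers of $S$.
\end{proof}

\subsection{Comparison with other averaging models}

In \cite{CSZ} the influence matrix is constant, so the question studied here does
not arise. Theorem \ref{th:upper}(iii) is the classical contraction argument,
also used in \cite{BDMR}, applied to blocks of $\tG$ steps. Theorem
\ref{th:main}(iii) shows that its exponential dependence on $\tG$ cannot be
avoided by any bound that ignores the landscape.

There is a large literature on averaging with weights that vary in time.
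Olshevsky and Tsitsiklis \cite{OT} prove a bound polynomial in $N$ for undirected
graphs with constant degrees. They also give a simple proof of a result of Cao,
Spielman and Morse that fluctuating degrees can make the convergence time
exponential. Charron-Bost \cite{CB} bounds the rate in terms of the Perron
vectors of the successive matrices. Lepsveridze and Mossel \cite{LM} find a sharp
convergence threshold for a growing population whose weights lie between two
envelopes. In these works the weights form an arbitrary sequence subject to
constraints. Here they are a function of the quantities being averaged. This is
what makes Lemma \ref{lem:entropy} possible, and it is also the constraint that
the examples have to satisfy. The entropy comparison itself is a discrete form of
the usual Girsanov argument.

Ding and Peres \cite{DP}, using an idea of Benjamini \cite{Benjamini}, show that
a bounded change of conductances can change a mixing time by an unbounded factor.
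Their principle, that many small biases can send a walk to a different part of a
graph, also underlies Section \ref{sec:lower}. In our setting the biases have to
be produced and maintained by the learning process. To our knowledge, the
resulting exponents, and their dependence on the number of experiences, are new.

\section{Conclusion}

We asked whether the mixing time of the population structure controls the
convergence to common knowledge in the presence of credibility biases. In the
setting of Section \ref{sec:model}, and for large samples, it does so up to a
constant factor when the landscape is Lipschitz. For H\"older landscapes the
worst case is a larger power of the mixing time, and over all landscapes it is
exponential. Passing from one experience to two strictly increases the possible
delay in the H\"older classes, while further experiences do not change its order.

These are worst-case results. Our structures are designed together with their
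initial states, and their symmetric versions have entries of very different
sizes. We do not know the optimal exponents for symmetric structures whose nonzero
entries are comparable. We have also left aside individual learning and
experiences that only some individuals have conceptualized. In the latter case
the credibility of a teacher depends on the observer.

\end{document}
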